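# Global Convergence of the Incremental Subgradient Method for Gaussian Robust Matrix Sensing with Sample Size Nearly Linear in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cyclic incremental subgradient method on the factored $\ell_1$ formulation of robust matrix sensing. An $n\times n$ positive semidefinite matrix of known rank $r$ is observed through $m$ Gaussian measurements. Any fraction $p<1$ of them may be outliers of arbitrary size, provided that the outliers are independent of the sensing matrices and lie in random positions. We prove that, with a geometrically diminishing stepsize, the method converges *linearly* to the ground truth. It does so from *every* data-independent initial point whose singular values lie in a wide prescribed range, even one orthogonal to the solution. For fixed condition number, outlier fraction and success probability, $m\gtrsim nr\log^6m$ measurements suffice, and the error bound halves every $\mathcal O(nr\log^5m)$ single-measurement steps. The bounds are polynomial in the condition number, in $1/(1-p)$ and in the inverse failure probability. To our knowledge, earlier recovery guarantees for subgradient methods on this formulation were local or required a sample size at least quadratic in $r$.

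## 1. Introduction

This paper concerns the finite-sum problem

$$\underset{U\in\mathbb R^{n\times r}}{\text{minimize}}\ f(U)=\frac1m\sum_{i=1}^m f_i(U),\qquad f_i(U)=\big|\langle A_i,UU^{\mathrm T}\rangle-y_i\big|,\tag{1}$$

with data

$$y_i=\langle A_i,X^\star\rangle+s_i,\qquad i=1,\dots,m.\tag{2}$$

Here $X^\star$ is positive semidefinite with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, and $s$ is a vector of outliers. The goal is to reach the set $\mathcal U=\{U:UU^{\mathrm T}=X^\star\}$. Problem (1) is nonsmooth and nonconvex. It is the application on which Li, Zhu, So and Lee [8] tested their theory of incremental methods for weakly convex optimization. That theory leaves two obstacles to an actual recovery guarantee.

**Locality.** From a general starting point, [8] guarantees only near-stationarity. Its linear rate requires a start within distance $\alpha/(2\tau)$ of the solution set, where $\alpha$ is the sharpness constant of $f$ and $\tau$ is the weak convexity modulus of the components. For Gaussian $A_i$ this radius is $\mathcal O(\sqrt{\lambda_r/n})$, and the guaranteed rate needs at least of order $nr$ full passes to halve the error.

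**Dependence on the rank.** The unknown has about $nr$ degrees of freedom. Uniform concentration bounds control the error of an empirical subgradient relative to $\|UU^{\mathrm T}-X^\star\|_F$, whereas learning the weakest direction of $X^\star$ requires control relative to $\lambda_r$. These scales differ by a factor of at least $\sqrt r$ at the start, which leads to sample sizes of order $nr^2$.

### 1.1. The Algorithm

Step $t=0,1,\dots$ uses only the measurement $i=(t\bmod m)+1$.

**Incremental subgradient method:**

$$U_{t+1}=U_t-\mu_t\xi_t(A_i+A_i^{\mathrm T})U_t,\qquad \xi_t=\operatorname{sign}\big(\langle A_i,U_tU_t^{\mathrm T}\rangle-y_i\big),\qquad\mu_t=\mu_0\rho^t.\tag{3}$$

We set $\operatorname{sign}(0)=1$. This is the first method of [8], except that the stepsize is reduced after each step instead of each pass. It uses no truncation, projection, injected noise or separate initialization stage.

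### 1.2. Prior Arts

Li, Zhu, So and Vidal [9] proved that (1) is sharp and weakly convex once $m\gtrsim nr$. This gives local linear convergence of the full subgradient method with geometric stepsizes; see also [3, 4]. The standard robust spectral initialization is justified for sample sizes quadratic in $r$ [10]. Ma and Fattahi [11] proved global convergence from a small initialization. They allow unknown rank, but their sample size is also at least quadratic in $r$. Cai, Lai and Li [2] obtained global convergence to a critical point under a nondegeneracy condition. Convex formulations avoid the quadratic dependence by working with $n\times n$ matrix variables; see, e.g., [17].

For noiseless least squares, Stöger and Zhu [13] achieved a sample size linear in $r$ with spectral initialization. Global analyses with independent samples exist for low-rank stochastic gradient schemes [5], Oja's algorithm [1, 7] and phase retrieval [14]. These results leave the following question.

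> *Does the incremental subgradient method, run by itself from an uninformed starting point, solve (1) with a number of measurements nearly linear in $nr$?*

We show that it does, for Gaussian measurements and outliers that are independent of them.

The proof uses a feature of incremental methods: during the first pass, each measurement is independent of the current iterate. We construct a global Lyapunov function for this pass. Its main part is a regularized log-determinant of the overlap between the column spaces of $U$ and $X^\star$. A direction with small overlap is moved by the randomness of the measurements, and a direction with larger overlap is moved by the mean subgradient. Both make progress at the same rate, so all $r$ directions are learned simultaneously. Later passes are handled by a deterministic argument.

Several ingredients have precedents. Zhang and Balzano [18] used the unregularized determinant for subspace estimation. Escape driven by sampling noise appears in the rank-one analysis of [14]. Tracking a geometric error envelope follows [4, 6, 8], and triangular truncation is a standard tool for cyclic methods [12].

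## 2. Main Convergence Results

### 2.1. Preliminaries

**Notation.** We write $\|\cdot\|$ for the operator norm and $\sigma_j(\cdot)$ for singular values. Distances to $\mathcal U$ are in the Frobenius norm. We put $q=1-p$.

**Assumption 1** *(data) The matrices $A_i$ have independent standard Gaussian entries. The vector $s$ is a uniformly random permutation, independent of the $A_i$, of an arbitrary fixed vector with at most $pm$ nonzero entries, where $0\le p<1$.*

This covers any fixed outlier vector after one shuffle of the measurements. By conditioning on the outlier values, it also covers the outlier model in the simulations of [8].

**Assumption 2** *(initial point) The point $U_0$ is independent of the data. For given numbers $\kappa\ge\lambda_1/\lambda_r$ and $\ell\ge\log m$,*

$$e^{-\ell}\lambda_r\le\sigma_r(U_0)^2\le\sigma_1(U_0)^2\le\kappa\lambda_r .$$

No alignment with $X^\star$ is required. With $\ell=\log m$, one may take $U_0=\sqrt\lambda\,Q$ for any fixed $Q$ with orthonormal columns and any $\lambda\in[\lambda_r/m,\lambda_1]$. Full column rank is necessary, because (3) multiplies $U_t$ on the left.

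### 2.2. Global Linear Convergence

**Theorem 1** *There are absolute constants $c_0,C_0,C_1>0$ such that the following holds under Assumptions 1 and 2. Let $\nu\in(0,1)$ and set*

$$\Gamma=\frac{C_0\kappa^3\ell^2}{q^2\nu},\qquad\mu_0=\frac1{2\Gamma n\sqrt{r\kappa\ell}},\qquad\rho=1-\frac{c_0}{\Gamma^2\kappa\ell\,nr}.$$

*If $m\ge C_1\Gamma^2\kappa\ell^2nr/q$, then with probability at least $1-\nu$ the iterates (3) satisfy*

$$\operatorname{dist}(U_t,\mathcal U)\le\Gamma\sqrt{r\lambda_r}\,\rho^t,\qquad\forall\,t\ge0 .$$

The required sample size is of order

$$nr\cdot\frac{\kappa^7\ell^6}{(1-p)^5\nu^2}.$$

For fixed $\kappa,p,\nu$ and $\ell=\log m$, this matches the number of degrees of freedom up to logarithms. Accuracy $\varepsilon\sqrt{\lambda_r}$ is then reached after $\widetilde{\mathcal O}(nr\log(1/\varepsilon))$ steps, each of which reads one measurement.

### 2.3. The Two Phases

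Rescaling $X^\star$ and $s$ by $1/\lambda_r$ and $U$ by $1/\sqrt{\lambda_r}$ leaves (3) unchanged, so we assume $\lambda_r=1$. We also condition on $U_0$. Define

$$G_i=\tfrac12(A_i+A_i^{\mathrm T}),\qquad\eta_t=2\mu_t,\qquad\Delta_t=U_tU_t^{\mathrm T}-X^\star .$$

Each $G_i$ is a standard Gaussian vector in the space of symmetric matrices, and (3) reads $U_{t+1}=(I-\eta_t\xi_tG_i)U_t$. We use the parameters

$$\omega=\frac1{\Gamma^2nr},\qquad\delta_t=\frac{\eta_t^2}\omega,\qquad D_t=\frac{q\eta_t}{16\omega},$$

so that

$$1-\rho=\frac{c_0\omega}{\kappa\ell},\qquad\delta_0=\frac1{\kappa\ell n},\qquad D_0=\frac{q\Gamma\sqrt r}{16\sqrt{\kappa\ell}}.$$

We also set

$$N=\Big\lceil\frac{C_2nr\ell}{q^2}\Big\rceil,\qquad T_0=\Big\lceil\frac{C_3\ell}{1-\rho}\Big\rceil,\qquad T=T_0+N,\qquad h=C_4\sqrt{n\ell}.$$

**Constants.** The absolute constants are chosen in the order $C_2,C_3,C_4,c_0,C_1,C_0$, with $c_0$ small and the others large. The letter $C$ denotes absolute constants that do not depend on $c_0,C_1,C_0$. In Section 4 they do not depend on $C_3,C_4$ either. With $C_1=6C_3/c_0$ and $C_0$ large, the hypothesis on $m$ gives the following facts.

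- The number $\ell$ exceeds any prescribed absolute constant, and $T\le qm/2$.
- Each of $n,\kappa,N,h,D_0,1/\nu,1/\omega,1/\delta_0,1/(1-\rho)$ is at most $m\le e^\ell$.
- For $t\le T$, both $\eta_t$ and $\delta_t$ are at least $e^{-C\ell}$.

We also have $\mathbb E\|G_i\|\le2\sqrt n$, $\mathbb E\|G_i\|^2\le Cn$ and $\mathbb P(\|G_i\|>h)\le e^{-C_4^2\ell/8}$. For these and the other standard Gaussian estimates below, see [16].

**Proposition 1** *(global phase) In the setting of Theorem 1, with probability at least $1-\nu/2$ we have $\|\Delta_t\|_F\le D_t$ for all $t\le T$.*

**Proposition 2** *(local phase) In the setting of Theorem 1, with probability at least $1-\nu/2$ the following holds for every $t\ge T_0$ and every value of $U_t$:*

$$\operatorname{dist}(U_t,\mathcal U)\le2D_t\quad\Longrightarrow\quad\operatorname{dist}(U_{t+N},\mathcal U)\le2D_{t+N}.$$

*Proof of Theorem 1.* By [15, Lemma 5.4], $2(\sqrt2-1)\lambda_r\operatorname{dist}(U,\mathcal U)^2\le\|UU^{\mathrm T}-X^\star\|_F^2$ for all $U\in\mathbb R^{n\times r}$. Hence

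$$\operatorname{dist}(U,\mathcal U)\le2\|UU^{\mathrm T}-X^\star\|_F.\tag{4}$$

Proposition 1 now gives $\operatorname{dist}(U_t,\mathcal U)\le2D_t$ for $t\le T_0+N$. Proposition 2 extends this to all $t$ by induction. Finally, $2D_t\le\Gamma\sqrt r\rho^t$. ∎

## 3. Proof of Global Convergence

### 3.1. The Potentials

Let $\Pi$ be the orthogonal projector onto the range of $X^\star$, and let $U$ have full column rank. Write $\Delta=UU^{\mathrm T}-X^\star$. Let $\theta_j$ be the principal angles between the ranges of $U$ and $X^\star$, and put

$$x_j=\sin^2\theta_j,\qquad\vartheta=\sum_{j=1}^rx_j .$$

If $P$ is the projector onto the range of $U$, then $X^\star\succeq\Pi$ gives

$$\|\Delta\|_F^2\ge\|X^\star(I-P)\|_F^2\ge\vartheta.\tag{5}$$

**Angle.** For $0<\delta\le1/100$, let $W=\Pi+\delta(I-\Pi)$ and

$$\Psi_\delta(U)=\log\det(U^{\mathrm T}U)-\log\det(U^{\mathrm T}WU)=-\sum_j\log(1-x_j+\delta x_j).$$

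Each summand is convex in $x_j\in[0,1]$, so

$$(1-\delta)\vartheta\le\Psi_\delta\le\vartheta\log(1/\delta).\tag{6}$$

**Size.** Let $B=(X^\star)^\dagger+I-\Pi$. Then $\kappa^{-1}I\preceq B\preceq I$ and $B^{1/2}X^\star B^{1/2}=\Pi$. Define

$$\Theta(U)=\|\Delta\|_F^2+\operatorname{tr}(U^{\mathrm T}BU)-r-\log\det(U^{\mathrm T}BU),\qquad\Xi(U)=\operatorname{tr}\big((U^{\mathrm T}U)^{-1}\big).$$

If $b_j$ are the eigenvalues of $U^{\mathrm T}BU$, then $\Theta=\|\Delta\|_F^2+\sum_j(b_j-1-\log b_j)$. The Hoffman–Wielandt inequality gives $\sum_j(b_j-1)^2\le\|B^{1/2}\Delta B^{1/2}\|_F^2\le\|\Delta\|_F^2$. If $\Xi\le e^{6\ell}$, then $b_j\ge e^{-7\ell}$, and so $b_j-1-\log b_j\le28\ell(b_j-1)^2$. Therefore

$$\|\Delta\|_F^2\le\Theta\ \text{ always},\qquad\Theta\le29\ell\|\Delta\|_F^2\ \text{ if }\ \Xi\le e^{6\ell}.\tag{7}$$

### 3.2. One Step of the First Pass

Fix $t<T$, condition on the measurements already used, and drop the index $t$. Assume that $U$ has full column rank and that $\|\Delta\|_F\le D$. The next iterate is

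$$U_+=(I-\eta H)U,\qquad H=\xi G,\qquad\xi=\operatorname{sign}(\langle G,\Delta\rangle-s).$$

The matrix $G$ is independent of the past and of $s$. Since $t\le qm/2$, the conditional probability that $s=0$ is at least $q/2$.

Put $\hat\Delta=\Delta/\|\Delta\|_F$ and decompose $G=\gamma\hat\Delta+G'$, where $\gamma$ is standard normal and $G'$ is independent of $(\gamma,s)$. The sign $\xi$ depends only on $(\gamma,s)$. Consequently,

$$\mathbb EH=\chi\hat\Delta,\qquad\chi=\mathbb E[\xi\gamma]=\sqrt{2/\pi}\ \mathbb E\,e^{-s^2/(2\|\Delta\|_F^2)}\in[q/4,1],\qquad\frac{\eta\chi}{\|\Delta\|_F}\ge4\omega.\tag{8}$$

If $\Delta=0$, then $\vartheta=0$ and $\xi$ is independent of $G$. In that case all terms below that contain $\hat\Delta$ are absent.

Since $\xi^2=1$, for every fixed matrix $M$ we have

$$\mathbb E[HMH]=\tfrac12\big(\operatorname{tr}(M)I+M^{\mathrm T}\big).\tag{9}$$

**Truncation.** Write $\mathbb E'$ for the expectation restricted to $\{\|G\|\le h\}$. On this event, for large $C_0$,

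$$\eta\|G\|\delta^{-1/2}\le h\sqrt\omega\le\frac1{100\sqrt r},\qquad\eta\|G\|\sqrt\kappa\le\frac1{100}.\tag{10}$$

We will bound the increments of $\Psi_\delta$ and $\Theta$ on this event by expressions whose absolute value is at most $e^{C\ell}(1+\|G\|)^3$ for every $G$. For large $C_4$, the complementary event contributes at most $\eta^2$ to their expectations. We may therefore use unrestricted expectations of these expressions at an additive cost of $\eta^2$.

**Lemma 1** *Under the conditions of this subsection,*

$$\mathbb E'\Psi_\delta(U_+)\le\Psi_\delta(U)-\frac\omega8\vartheta+C\eta^2nr .$$

*Proof.* *Step 1: coordinates.* Choose an orthonormal basis $Q$ of the range of $U$ with $Q^{\mathrm T}\Pi Q=\operatorname{diag}(1-x_j)$. Put

$$e_j=1-x_j+\delta x_j,\qquad z_j=\frac{\delta(1-\delta)x_j}{e_j},\qquad Y=Q\operatorname{diag}(e_j^{-1/2}),\qquad Z=WY .$$

Since $e_j\ge\delta$, we have $0\le z_j\le(1-\delta)x_j$. Direct calculation gives

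$$Z^{\mathrm T}Y=I,\qquad Y^{\mathrm T}Y=\operatorname{diag}(1+z_j/\delta),\qquad Z^{\mathrm T}Z=\operatorname{diag}(1-z_j).$$

Write $\beta=\|Y\|_F^2=r+\sum_jz_j/\delta$.

The columns of $W^{1/2}Y$ are orthonormal. Complete them to an orthonormal basis by $Q_\perp$, and put $Z_\perp=W^{1/2}Q_\perp$. Then $\|Z\|,\|Z_\perp\|\le1$ and $\|Y\|\le\delta^{-1/2}$. Moreover,

$$\|Z_\perp\|_F^2=\operatorname{tr}W-\|Z\|_F^2\ge\sum_jz_j .$$

*Step 2: expansion.* Let $E=Z^{\mathrm T}HY$ and $F=Z_\perp^{\mathrm T}HY$. The increment of $\log\det(U^{\mathrm T}WU)$ equals

$$\log\det\big((I-\eta E)^{\mathrm T}(I-\eta E)+\eta^2F^{\mathrm T}F\big)=2\log\det(I-\eta E)+\log\det(I+\eta^2\tilde F^{\mathrm T}\tilde F),$$

where $\tilde F=F(I-\eta E)^{-1}$. By (10), $\|\eta E\|$ and $\|\eta F\|$ are at most $1/(100\sqrt r)$. The last term is therefore at least $0.97\eta^2\|F\|_F^2$.

Expand the first term in its power series, and use $|\operatorname{tr}E^k|\le\|E\|^{k-2}\|E\|_F^2$ for $k\ge4$. By concavity, the increment of $\log\det(U^{\mathrm T}U)$ is at most $-2\eta\operatorname{tr}(Q^{\mathrm T}HQ)+\eta^2r\|G\|^2$. Together these give

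$$\begin{aligned}\Psi_\delta(U_+)-\Psi_\delta(U)\le{}&-2\eta\big[\operatorname{tr}(Q^{\mathrm T}HQ)-\operatorname{tr}E\big]+\eta^2\operatorname{tr}E^2-0.97\eta^2\|F\|_F^2\\&+\tfrac23\eta^3\operatorname{tr}E^3+\frac{\eta^2\|E\|_F^2}{100r}+\eta^2r\|G\|^2.\end{aligned}\tag{11}$$

*Step 3: the linear term.* We have $YY^{\mathrm T}WU=U$, $WX^\star=X^\star$ and $YY^{\mathrm T}\succeq QQ^{\mathrm T}$. Hence

$$\operatorname{tr}(Q^{\mathrm T}\Delta Q)-\operatorname{tr}(Z^{\mathrm T}\Delta Y)=\operatorname{tr}\big(X^\star(YY^{\mathrm T}-QQ^{\mathrm T})\big)\ge\sum_j(1-x_j)(e_j^{-1}-1)=\sum_jx_j(1-\delta-z_j).$$

The last sum is nonnegative. By (8), the linear term in (11) has expectation at most $-8\omega\sum_jx_j(1-\delta-z_j)$.

*Step 4: the remaining terms.* By (9), $\mathbb EE^2=\frac12(rI+Z^{\mathrm T}ZY^{\mathrm T}Y)$, and

$$\mathbb E\operatorname{tr}E^2\le r^2+\frac1{2\delta}\sum_jz_j(1-z_j),\qquad\mathbb E\|F\|_F^2\ge\frac\beta2\|Z_\perp\|_F^2\ge\frac1{2\delta}\sum_jz_j^2,\qquad\mathbb E\|E\|_F^2\le r\beta .$$

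For the cubic term, let $E_0=Z^{\mathrm T}\hat\Delta Y$, so that $E=\xi(\gamma E_0+Z^{\mathrm T}G'Y)$. Terms that are odd in $G'$ have mean zero. Thus

$$\mathbb E\operatorname{tr}E^3=\mathbb E[\xi\gamma^3]\operatorname{tr}E_0^3+3\chi\operatorname{tr}\big(E_0(\mathbb EE^2-E_0^2)\big).$$

Now $\|E_0\|_F\le\|Y\|\le\min\{\delta^{-1/2},\beta^{1/2}\}$ and $\|\mathbb EE^2\|_F\le\sqrt r\beta$. It follows that

$$\eta^3|\mathbb E\operatorname{tr}E^3|\le C\eta^2\sqrt{\omega r}\,\beta\le\eta^2\beta/100 .$$

*Step 5: conclusion.* Substitute these estimates into (11) and use $\eta^2/\delta=\omega$. We obtain

$$\mathbb E'\Psi_\delta(U_+)\le\Psi_\delta(U)-\omega\sum_j\Big[8x_j(1-\delta-z_j)+0.985z_j^2-0.52z_j\Big]+C\eta^2nr .$$

If $z_j\le3/4$, the bracket is at least $1.92x_j-0.52x_j\ge x_j$. If $z_j\ge3/4$, its first term is nonnegative and the other two sum to at least $0.16\ge x_j/8$. ∎

The second case is the escape mechanism. It applies even when $x_j=1$, that is, when a direction of $U$ is exactly orthogonal to the range of $X^\star$.

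**Lemma 2** *Under the conditions of this subsection,*

$$\mathbb E'\Theta(U_+)\le\Theta(U)-\frac\omega\kappa\|\Delta\|_F^2+2\eta\kappa^2\sqrt\vartheta+C\eta^2\kappa^2nr,\tag{12}$$

$$\mathbb E'\Xi(U_+)\le(1+8\eta^2r)\,\Xi(U)+4\eta r.\tag{13}$$

*Proof.* Put $X=UU^{\mathrm T}$ and $V=U(U^{\mathrm T}BU)^{-1/2}$. Then $V^{\mathrm T}BV=I$ and $\|V\|\le\sqrt\kappa$. On $\{\|G\|\le h\}$, the three nonconstant terms of $\Theta$ satisfy

$$\begin{aligned}\|U_+U_+^{\mathrm T}-X^\star\|_F^2-\|\Delta\|_F^2&\le-4\eta\operatorname{tr}(HX\Delta)+C\eta^2\|G\|^2(\|X\|_F^2+\|\Delta\|_F^2),\\ \operatorname{tr}(U_+^{\mathrm T}BU_+)-\operatorname{tr}(U^{\mathrm T}BU)&\le-2\eta\operatorname{tr}(HXB)+\eta^2\|G\|^2\|U\|_F^2,\\ \log\det(U^{\mathrm T}BU)-\log\det(U_+^{\mathrm T}BU_+)&\le2\eta\operatorname{tr}(HVV^{\mathrm T}B)+4\eta^2\|G\|^2\kappa r .\end{aligned}$$

For the third inequality, we dropped the positive semidefinite term $\eta^2V^{\mathrm T}HBHV$. We then used (10) and $\log\det(I+M)\ge\operatorname{tr}M-\|M\|_F^2$, which holds for symmetric $M$ with $\|M\|\le1/2$.

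By (8), $\mathbb E\operatorname{tr}(HX\Delta)\ge0$. Also $\|X\|_F\le\kappa\sqrt r+\|\Delta\|_F$ and $\|U\|_F^2\le r+\|X\|_F^2$. Hence

$$\mathbb E'\Theta(U_+)\le\Theta(U)-\frac{2\eta\chi}{\|\Delta\|_F}J+C\eta^2n(\kappa^2r+\|\Delta\|_F^2),\qquad J=\operatorname{tr}\big(\Delta(X-VV^{\mathrm T})B\big).$$

The matrix $\tilde P=B^{1/2}VV^{\mathrm T}B^{1/2}$ is an orthogonal projector of rank $r$, and

$$X-VV^{\mathrm T}=\Delta+B^{-1/2}(\Pi-\tilde P)B^{-1/2},\qquad\|\Pi-\tilde P\|_F^2=2\|(I-\Pi)V\|_F^2\le2\kappa\vartheta .$$

The Cauchy–Schwarz inequality therefore yields

$$J\ge\|B^{1/2}\Delta\|_F^2-\sqrt\kappa\,\|B^{1/2}\Delta\|_F\|\Pi-\tilde P\|_F\ge\frac{\|\Delta\|_F^2}{2\kappa}-\kappa^2\vartheta .$$

By (5) and (8), the term containing $J$ is at most $-4\omega\|\Delta\|_F^2/\kappa+2\eta\kappa^2\sqrt\vartheta$. Finally, $C\eta^2n=C\omega\delta n\le3\omega/\kappa$ because $\ell$ is large. This proves (12).

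For (13), put $M=U^{\mathrm T}U$, $Q=UM^{-1/2}$ and $E=Q^{\mathrm T}HQ$. Then $U_+^{\mathrm T}U_+\succeq M^{1/2}(I-2\eta E)M^{1/2}$. On $\{\|G\|\le h\}$ this implies

$$\Xi(U_+)\le\operatorname{tr}\big(M^{-1}(I+2\eta E+8\eta^2E^2)\big).$$

The right side is positive for every $G$, so we may take its unrestricted expectation. By (9), $\mathbb EE^2\preceq rI$.

It remains to show that $\operatorname{tr}(M^{-1}Q^{\mathrm T}\hat\Delta Q)\le2r$. If $\|\Delta\|_F\ge1/2$, this follows from $Q^{\mathrm T}\Delta Q\preceq M$. Otherwise $M\succeq I/2$ by Weyl's inequality, and the bound follows from $\|\hat\Delta\|\le1$. ∎

### 3.3. Proof of Proposition 1

Let $w=\kappa^2\Gamma$ and define

$$\Phi_t=\Theta(U_t)+w\Psi_{\delta_t}(U_t),\qquad\Xi_t=\Xi(U_t).$$

Suppose that $t<T$, $\Phi_t\le D_t^2$ and $\Xi_t\le e^{6\ell}$. By (7), Lemmas 1 and 2 apply. Since $\kappa^4/(w\omega)=wnr$, we have

$$2\eta_t\kappa^2\sqrt\vartheta\le\frac{w\omega}{16}\vartheta+16\eta_t^2wnr .$$

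By (6) and (7), $\Phi_t\le C\ell(\|\Delta_t\|_F^2+w\vartheta)$. Thus, for small $c_0$,

$$\begin{aligned}\mathbb E'\big[\Theta(U_{t+1})+w\Psi_{\delta_t}(U_{t+1})\big]&\le\Phi_t-\frac\omega{16\kappa}\big(\|\Delta_t\|_F^2+w\vartheta\big)+C\eta_t^2wnr\\&\le\big(1-10(1-\rho)\big)\Phi_t+C\eta_t^2wnr .\end{aligned}$$

We must also account for the change from $\delta_t$ to $\delta_{t+1}=\rho^2\delta_t$. At any point of full column rank, the formula for $\Psi_\delta$ and (6) give

$$\Psi_{\rho^2\delta}-\Psi_\delta\le(\rho^{-2}-1)\vartheta\le4(1-\rho)\Psi_\delta .$$

Using $D_{t+1}=\rho D_t$, we conclude that

$$\mathbb E'\frac{\Phi_{t+1}}{D_{t+1}^2}\le\frac{\Phi_t}{D_t^2}+\frac{C\kappa^2\omega}{q^2\Gamma}.\tag{14}$$

Let $\tau$ be the first $t\le T$ at which $\Phi_t>D_t^2$ or $\Xi_t>e^{6\ell}$, with $\tau=T$ if there is none. Let $\mathcal E$ be the event that $\|G_i\|\le h$ in every step before $\tau$. Then $\mathbb P(\mathcal E^c)\le e^{-2\ell}$, and on $\mathcal E$ the iterates up to time $\tau$ have full column rank.

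Assumption 2 and (6) give $\Phi_0\le Cwr\ell$. Also $T\le C\kappa\ell^2/(c_0\omega)$. Summing (14) up to $\tau$ yields

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\Phi_\tau}{D_\tau^2}\Big]\le\frac{Cwr\ell}{D_0^2}+\frac{C\kappa^2\omega T}{q^2\Gamma}\le\frac{C\kappa^3\ell^2}{c_0q^2\Gamma}\le\frac\nu4 .$$

Next, $\sum_t8\eta_t^2r\le8r/(c_0n)\le\ell$ and $\Xi_0+4r\sum_t\eta_t\le5e^{2\ell}$. Iterating (13) gives $\mathbb E[\mathbf 1_{\mathcal E}\Xi_\tau]\le5e^{3\ell}$.

By Markov's inequality, the probability that either threshold is crossed by time $T$ is at most

$$\nu/4+5e^{-3\ell}+e^{-2\ell}\le\nu/2 .$$

Otherwise $\|\Delta_t\|_F^2\le\Phi_t\le D_t^2$ for all $t\le T$. ∎

## 4. Proof of Local Linear Convergence

Once measurements are reused, the iterate depends on them. We therefore use estimates that hold uniformly. A *window* is a set of $N$ cyclically consecutive indices.

**Lemma 3** *With probability at least $1-\nu/2$, we have $\|G_i\|\le h$ for all $i$, and every window $\mathcal I$ and symmetric matrix $M$ of rank at most $2r$ satisfy*

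$$\sum_{i\in\mathcal I}\langle G_i,M\rangle^2\le9N\|M\|_F^2,\tag{15}$$

$$\sum_{i\in\mathcal I}\big(|\langle G_i,M\rangle-s_i|-|s_i|\big)\ge\frac q4N\|M\|_F.\tag{16}$$

*Proof.* Let $\mathcal M$ be the set of such matrices with unit Frobenius norm. Its Gaussian width is at most $\sqrt{2r}\,\mathbb E\|G_1\|\le3\sqrt{nr}$.

Fix a window. By the Chevet–Gordon inequality, the supremum over $\mathcal M$ of $\|(\langle G_i,M\rangle)_{i\in\mathcal I}\|_2$ has mean at most $\sqrt N+3\sqrt{nr}\le2\sqrt N$. It is a $1$-Lipschitz function of the $G_i$, so (15) fails with probability at most $e^{-N/2}$.

By Hoeffding's inequality for sampling without replacement, at least $qN/2$ indices of the window have $s_i=0$, except with probability $e^{-q^2N/2}$. Condition on such an $s$. Define $\psi_i(u)=|u|$ if $s_i=0$, and $\psi_i(u)=-\operatorname{sign}(s_i)u$ otherwise. Then $|u-s_i|-|s_i|\ge\psi_i(u)$, and each $\psi_i$ is positively homogeneous and $1$-Lipschitz.

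For $M\in\mathcal M$, the sum $\sum_{i\in\mathcal I}\psi_i(\langle G_i,M\rangle)$ has mean at least $0.39qN$. By symmetrization and contraction, its largest deviation from the mean over $\mathcal M$ has expectation at most $C\sqrt{Nnr}$, with $C$ independent of $C_2$. For large $C_2$ this is at most $0.07qN$. The largest deviation is a $\sqrt N$-Lipschitz function of the $G_i$, so it exceeds $0.14qN$ with probability at most $e^{-q^2N/500}$. Outside this event, (16) holds.

For large $C_2$ and $C_4$, a union bound over the $m$ windows and the $m$ matrices gives total failure probability at most $4e^{-2\ell}\le\nu/2$. ∎

*Proof of Proposition 2.* Work on the event of Lemma 3. Fix $t\ge T_0$, and write $U,\Delta,\eta,D$ for the values at time $t$. Suppose that $d=\operatorname{dist}(U,\mathcal U)\le2D$, and let $U^\star\in\mathcal U$ be a nearest point.

Relabel the next $N$ steps by $j=0,\dots,N-1$. Denote their data and signs by $G_j,s_j,\xi_j$, and put

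$$U^{(j)}=U_{t+j},\qquad u_j=\eta\rho^j\xi_j .$$

*Step 1: linearization.* Write $\mathcal O_*(\eta^k)$ for a quantity of norm at most $e^{C\ell}\eta^k$. Then $d=\mathcal O_*(\eta)$. Since $\eta\le e^{-C_3\ell}$, a large $C_3$ ensures that $\|U\|\le2\sqrt\kappa$ and $N\eta h\le1$. It also ensures that the $\mathcal O_*(\eta^{k+1})$ errors below are at most $\eta^k$.

The bound $\|G_j\|\le h$ gives $U^{(j)}-U=\mathcal O_*(\eta)$. Hence, for $0\le j\le N$,

$$U^{(j)}=U-\sum_{i<j}u_iG_iU+\mathcal O_*(\eta^2).\tag{17}$$

Let $K$ be the $N\times N$ Gram matrix with entries $K_{ij}=\langle G_iU,G_jU\rangle$. Applying (15) to the symmetric part of $YU^{\mathrm T}$ gives

$$\|K\|=\sup_{\|Y\|_F=1}\sum_j\langle G_jU,Y\rangle^2\le36\kappa N .$$

We also have the identity $2\langle G_jU,U-U^\star\rangle=\langle G_j,\Delta+(U-U^\star)(U-U^\star)^{\mathrm T}\rangle$. Thus (17) implies

$$\|U^{(N)}-U^\star\|_F^2\le d^2-\sum_ju_j\langle G_j,\Delta\rangle+36\kappa N^2\eta^2+\mathcal O_*(\eta^3).\tag{18}$$

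*Step 2: movement within the window.* Let

$$v_j=\langle G_j,U^{(j)}U^{(j)\mathrm T}-UU^{\mathrm T}\rangle=-2\sum_{i<j}K_{ji}u_i+\mathcal O_*(\eta^2).$$

By dyadic splitting, the strictly lower triangular part of $K$ is a sum of $\lceil\log_2N\rceil$ matrices. Each consists of submatrices of $K$ with disjoint rows and disjoint columns, so each has norm at most $\|K\|$. Since $\|u\|_2\le\eta\sqrt N$, we obtain

$$\sum_j|v_j|\le C\kappa\ell N^2\eta.\tag{19}$$

By definition, $\xi_j$ is the sign of $\langle G_j,\Delta\rangle+v_j-s_j$. Therefore

$$\xi_j\langle G_j,\Delta\rangle\ge|\langle G_j,\Delta\rangle-s_j|-|s_j|-2|v_j| .$$

In addition, $|u_j-\eta\xi_j|\le\eta N(1-\rho)$, and (15) gives $\sum_j|\langle G_j,\Delta\rangle|\le3N\|\Delta\|_F$. Combining these facts with (16) and (19) yields

$$\sum_ju_j\langle G_j,\Delta\rangle\ge\Big(\frac q4-3N(1-\rho)\Big)\eta N\|\Delta\|_F-C\kappa\ell N^2\eta^2.\tag{20}$$

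*Step 3: contraction.* We have $N\omega\le C\ell/(q^2\Gamma^2)$ and $\eta=16\omega D/q$. For large $C_0$, it follows that $3N(1-\rho)\le q/8$ and $N\omega\le1$, and that

$$C\kappa\ell N^2\eta^2=\frac{256\,C\kappa\ell N\omega}{q^2}\,N\omega D^2\le N\omega D^2 .$$

Now (4), (18) and (20) give

$$\operatorname{dist}(U_{t+N},\mathcal U)^2\le d^2-N\omega Dd+N\omega D^2 .$$

The right side is convex in $d\in[0,2D]$. Its values at the two endpoints are $N\omega D^2$ and $4D^2(1-N\omega/4)$, and the second is larger. Since $1-\rho\le\omega/8$, we have

$$1-N\omega/4\le1-2N(1-\rho)\le\rho^{2N}.$$

Hence $\operatorname{dist}(U_{t+N},\mathcal U)\le2\rho^ND=2D_{t+N}$. ∎

## 5. Discussion

Theorem 1 has the following limits.

- The exponents of $\kappa$, $\ell$, $1/(1-p)$ and $1/\nu$ have not been optimized. The theorem does not reach the sample size $m=5nr$ used in the simulations of [8].
- The rank must be known, and the stepsizes use upper bounds on the condition number and the outlier fraction.
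- The outliers may not depend on the sensing matrices. Identity (8) relies on this independence, which the local theory of [9] does not require of the outlier values.
- The incremental proximal point and prox-linear methods of [8] are not covered.

Our proof completes the global phase within one pass. Whether (3) converges globally with $m=\mathcal O(nr)$ measurements, for fixed $\kappa$, $p$ and $\nu$, is not settled here.
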